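# Lifetime Counterfactual Safety in Reinforcement Learning: An Exact Minimax Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential policy harms an individual if it leaves that individual with a lower total outcome than a baseline policy would have. The fraction harmed depends on the joint law of two potential trajectories, which experiments do not identify. We solve the problem of maximizing expected return while controlling this fraction under every joint law compatible with a Markov decision process. The result holds for general state spaces and for finite or discounted horizons. For each harm penalty, a deterministic policy is minimax: it follows the baseline until a stopping time and then pursues one return target. We prove this by constructing a single joint law that is least favourable, to any accuracy, against all policies at once. Among monotone harm measures, only the harm rate always admits a deterministic solution. For tabular models, we give an offline algorithm that meets the harm budget with high probability at every sample size, and whose sample complexity is optimal up to a logarithmic factor.

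## 1. Introduction

Reinforcement learning (RL) judges a policy by its average return. A patient offered a new course of treatment has another concern: whether she will end up worse off than under usual care. A policy can raise the average and still leave most individuals worse off.

Li, Wu and Shi (2026) bring this concern into Markov decision processes (MDPs). At each visited state, they penalize the probability that the chosen action gives a lower immediate outcome than a reference action. They identify this probability through a copula, whose parameter the data cannot determine. Their work leaves a basic question. What is the best policy that protects an individual's *total* outcome, when nothing is assumed about the dependence between potential outcomes?

### 1.1 Motivation

Per-step harm can be misleading in both directions.

First, consider a problem with no outcome at $t=0$. Medication leads to a state that pays $1$ at $t=1$. Surgery leads to a state that pays $20$ with probability $0.1$, and otherwise to a state that pays $0$. Outcomes depend only on the current state, so per-step harm is zero. The per-step criterion selects surgery for every penalty, although $90\%$ of patients end up worse off.

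Second, consider $T$ independent steps with binary outcomes. The success probability is $0.5$ under the baseline and $0.8$ under treatment. With independent potential outcomes, the per-step harm rate is $0.1$, so any penalty above $3$ rejects treatment. Yet an individual loses overall only if the treated total is below $0.65T$ or the baseline total is above $0.65T$. By Hoeffding's inequality, this has probability at most $2e^{-0.045T}$, whatever the dependence between the two trajectories.

The second example certifies safety by placing a target between the two totals. We show that this device, used at the right time, is optimal in every MDP.

### 1.2 Contribution

Our main result, Theorem 1, solves the game between a decision maker who chooses any randomized, history-dependent policy and an adversary who chooses the joint law of all potential trajectories. The value is given by a dynamic program with one extra scalar state. Corollary 1 deduces the exact trade-off between expected return and guaranteed lifetime harm.

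The difficulty is that worst-case harm is not determined by the return distributions, and randomization can reduce it. Worst-case couplings for separate policies are therefore not enough. We construct one population in which each individual carries a hidden ceiling on their return. Any policy can exceed the ceiling only by giving up a proportional amount of expected return.

Theorems 2 and 3 treat learning. For a harm budget $\delta$, accuracy $\varepsilon$ and coverage coefficient $\Gamma$, the required number of trajectories is of order $\Gamma/(\delta\varepsilon^2)$, up to a logarithmic factor. Safety itself requires neither coverage nor a margin condition.

Theorem 4 shows that the solution is specific to the harm rate. For every monotone measure that distinguishes two levels of harm, deterministic policies can be strictly suboptimal.

### 1.3 Related Work

For a single decision, sharp bounds on harm go back to Makarov (1982) and Rüschendorf (1982); see also Fan and Park (2010) and Kallus (2022). Policy choice under such bounds is studied by Ben-Michael, Imai and Jiang (2024), Wu, Jiang and Luo (2025), Scauda, Freidling and Zhao (2026), and Jin and Egami (2026). With one stage and binary outcomes, our problem reduces to the pessimistic problem of Wu, Jiang and Luo.

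For sequential decisions, Li, Wu and Shi (2026) control per-step harm under a copula. Lally, Kazemi and Paoletti (2026) bound counterfactual transitions given one observed path and optimize the worst-case mean reward for that path. The closest construction is due to Shahn (2026), who bounds the outcome of an oracle that knows all potential outcomes. His lower bound couples the branches of the treatment tree comonotonically, which gives a ceiling that is never exceeded. That is the limiting case of our construction when expected return has no weight. The new step is to allow the ceiling to be exceeded, with probability controlled by the action's Bellman gap. To our knowledge, no earlier work determines the optimal sequential policy under worst-case lifetime harm.

Adding a remaining target to the state is classical in risk-sensitive control (Wu and Lin, 1999; Bäuerle and Ott, 2011). Hau et al. (2023) show that a related interchange of minimum and maximum fails for conditional value-at-risk, while a decomposition holds for value-at-risk. Their counterexample suggested the one in Theorem 4. Lu and Yi (2026) learn under probability constraints on a factual cost, using a generative model and a planning oracle. Our learning algorithm uses pessimistic value iteration and the subsampling device of Li et al. (2024).

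*Paper Organization.* Section 2 defines the problem. Section 3 presents the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2. Statistical Framework

Let $\mathcal X$ be a standard Borel state space and $\mathcal A$ a finite action set. The action set may vary with time; we suppress this in the notation.

**Assumption 1 (Decision Process).** The initial state has a given law. Given the past and $(X_t,A_t)=(x,a)$, the outcome and next state $(Y_t,X_{t+1})$ have law $P_t(\cdot\mid x,a)$. Moreover, $0\le Y_t\le b_t$ for constants with $\sum_t b_t<\infty$.

Write
$$G_t=\sum_{s\ge t}Y_s,\qquad G=\sum_{s\ge 0}Y_s,\qquad B_t=\sum_{s\ge t}b_s.$$
Bounded discounted problems are covered by shifting the outcomes and absorbing $\gamma^t$ into $Y_t$. Non-Markov problems are covered by taking the history as the state. We call an MDP *finite* if it has finitely many states and outcome values and $b_t=0$ from some time $T$ on.

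A policy chooses each action as a measurable function of the observed history and an independent random seed. Its expected return is $J(\pi)$. We fix a deterministic Markov baseline $\pi^0=(\pi^0_t)$. A randomized baseline is covered when its current recommendation is recorded in the state.

### 2.1 Lifetime Counterfactual Harm

Following Robins (1986), each individual has potential variables $Y_t(\bar a_t)$ and $X_{t+1}(\bar a_t)$ for every action history $\bar a_t=(a_0,\dots,a_t)$. These variables form a tree.

**Definition 1 (Population).** A *population* $M$ is a joint law of $X_0$ and all these variables under which Assumption 1 holds along every fixed action sequence.

Given the seed, the event that a policy selects $\bar a_t$ depends only on the history preceding the corresponding transition. Hence each policy has the same trajectory law in every population. No sequentially randomized experiment can distinguish two populations.

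Let $G^\pi$ and $G^0$ be the returns of the same individual under $\pi$ and $\pi^0$. Fix a tolerance $\kappa\ge0$.

**Definition 2 (Lifetime Harm Rate).**
$$\mathrm{LH}(\pi;M)=\Pr\nolimits_M(G^\pi<G^0-\kappa),\qquad \overline{\mathrm{LH}}(\pi)=\sup_M \mathrm{LH}(\pi;M).$$

### 2.2 Problem Definition

For a penalty $\beta>0$, we seek to maximize $J(\pi)-\beta\,\overline{\mathrm{LH}}(\pi)$. For a budget $\delta>0$, we seek
$$J^*(\delta)=\sup\{J(\pi):\overline{\mathrm{LH}}(\pi)\le\delta\}.$$
Both problems range over all policies. The next example shows why randomized policies need care.

**Example 1.** Let $\kappa=0$, and let $G^0$ be $0$ or $2$ with equal probability. Another initial action leads to one of two equally likely states, in each of which the return can be set to $1$ or $3$. Consider the two policies that choose $1$ in one state and $3$ in the other. Each has worst-case harm $1/2$. Their fair mixture has the same return distribution, but its harm is $1/4$ in every population.

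### 2.3 An Identified Bound

**Definition 3 (Commit Policy).** A *commit policy* is a deterministic policy together with a stopping time $\tau\in\{0,1,\dots,\infty\}$ and a real target $U$ determined by the history at $\tau$. The policy agrees with $\pi^0$ before $\tau$. Its *certificate* is
$$c(\pi)=\Pr(\tau<\infty,\ G^\pi<U)+\Pr(\tau<\infty,\ G^0>U+\kappa).$$

The two trajectories share their history up to $X_\tau$. Each term therefore involves only one trajectory and is the same in every population. Harm requires at least one of the two events, so
$$\overline{\mathrm{LH}}(\pi)\le c(\pi).\tag{1}$$
A *mixture* draws one of finitely many commit policies at time zero. Its certificate is the weighted average of theirs, and (1) still holds.

## 3. Lifetime-Safe Policy Learning

We first solve the problem for a known MDP, then turn to offline data, and finally examine other harm measures and smaller classes of populations.

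### 3.1 The Minimax Policy

Write $\mathbb E_{t,x,a}$ for expectation over $(Y,X')\sim P_t(\cdot\mid x,a)$. Define the baseline tail probability
$$R_t(x,u)=\Pr\nolimits^{\pi^0}(G_t>u+\kappa\mid X_t=x).$$

**Algorithm 1 (Wait, then Commit).** *Input:* $\beta>0$.

1. Compute the ordinary value, and the value with a bonus $\beta$ for reaching a remaining target $u$:
$$V_t(x)=\max_a\mathbb E_{t,x,a}[Y+V_{t+1}(X')],$$
$$W_t(x,u)=\max_a\mathbb E_{t,x,a}[Y+W_{t+1}(X',u-Y)].\tag{2}$$
2. Compute the value of committing, together with a maximizer $u_t(x)$:
$$C_t(x)=\max_{0\le u\le B_t}\{W_t(x,u)-\beta R_t(x,u)\}-\beta.\tag{3}$$
3. Solve the stopping problem
$$D_t(x)=\max\big\{C_t(x),\ \mathbb E_{t,x,\pi^0_t(x)}[Y+D_{t+1}(X')]\big\}.\tag{4}$$
4. Return the following policy $\pi_\beta$. Follow $\pi^0$ until the first time $\tau$ at which the first entry in (4) is strictly larger than the second. Set $U=\sum_{s<\tau}Y_s+u_\tau(X_\tau)$. At each $t\ge\tau$, take a maximizing action in (2) with $u=U-\sum_{s<t}Y_s$.

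Each recursion is understood as the limit, as $N\to\infty$, of backward induction from
$$V_N=B_N,\qquad W_N(x,u)=B_N+\beta\,\mathbb I(u\le B_N),\qquad D_N=B_N.$$
For a finite horizon, take $N=T$. Put $D(\beta)=\mathbb E[D_0(X_0)]$ and $D(0)=\mathbb E[V_0(X_0)]$.

**Theorem 1 (Minimax Policy).** *Suppose Assumption 1 holds, and let $\beta>0$.*

*(a) The commit policy $\pi_\beta$ satisfies $J(\pi_\beta)-\beta c(\pi_\beta)\ge D(\beta)$.*

*(b) For every $\varepsilon>0$, there is a population $M$ such that*
$$J(\pi)-\beta\,\mathrm{LH}(\pi;M)\le D(\beta)+\varepsilon\quad\text{for every policy }\pi.$$
*In a finite MDP, one can take $\varepsilon=0$.*

*Consequently, $\overline{\mathrm{LH}}(\pi_\beta)=c(\pi_\beta)$, and*
$$\max_\pi\inf_M\{J(\pi)-\beta\,\mathrm{LH}(\pi;M)\}=\inf_M\sup_\pi\{J(\pi)-\beta\,\mathrm{LH}(\pi;M)\}=D(\beta),$$
*with the maximum attained by $\pi_\beta$.*

Part (b) is the substance of the theorem. The function $u\mapsto\{W_t(x,u)-V_t(x)\}/\beta$ is the tail function of a random variable $Z$, which we call the ceiling. It need not be the return of any policy. We arrange the potential outcomes so that every policy leaving the baseline at $(t,x)$ satisfies
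$$\Pr(G_t>Z)\le \frac{V_t(x)-\mathbb E[G_t]}{\beta}.$$
Whatever harm penalty a policy saves by exceeding the ceiling, it loses in expected return. It then suffices to couple the one variable $Z$ unfavourably with the baseline return.

**Corollary 1 (Exact Trade-off).** *For every $\delta>0$,*
$$J^*(\delta)=\min_{\beta\ge0}\{D(\beta)+\beta\delta\}=\inf_M\sup\{J(\pi):\mathrm{LH}(\pi;M)\le\delta\}.$$
*This value is also the supremum of $J$ over mixtures of two commit policies with certificate at most $\delta$. In a finite MDP, such a mixture attains it.*

Thus the unidentified constraint can be replaced by the identified constraint $c(\pi)\le\delta$ at no loss. In the worst case, even being told the true population would not improve the return.

### 3.2 Safety Assurance from Offline Data

**Assumption 2 (Tabular Data).** The MDP is finite with horizon $T$, and $X_0$ is fixed. Outcomes lie in $\mathcal G=\{0,1/m,\dots,1\}$, and $G\le1$ almost surely under every policy. We observe $2n$ independent trajectories generated by an unknown behavior policy.

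A random initial state can be generated by an extra stage with one action. The behavior policy is a policy in the sense of Section 2, so there is no unmeasured confounding. Let $\mu_t(x,a)$ be its probability of visiting $(x,a)$ at time $t$. The coverage coefficient of $\pi$ is
$$\Gamma(\pi)=\mathbb E^{\pi}\sum_{t<T}\frac1{\mu_t(X_t,A_t)}+\mathbb E^{\pi^0}\sum_{t<T}\frac1{\mu_t(X_t,A_t)}.$$
If the visit probabilities of $\pi$ and $\pi^0$ are at most $C\mu_t$, then $\Gamma(\pi)\le2CT|\mathcal X||\mathcal A|$.

The algorithm works on nodes $(x,s,\phi)$, where $s\in\mathcal G$ is the accumulated outcome and $\phi$ is one of the following modes, with $u\in\mathcal G$. The two terminal losses account for the return and the certificate.

| Mode $\phi$ | Role | Terminal vector $v_T$ |
|---|---|---|
| wait | follow the baseline before committing | $((1-s)/2,\ 0)$ |
| pursue$(u)$ | act after committing to $u$ | $(1-s,\ \mathbb I(s<u))$ |
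| check$(u)$ | evaluate the baseline against $u$ | $(0,\ \mathbb I(s>u+\kappa))$ |

**Algorithm 2 (Certified Learning).** *Input:* $\delta,\varepsilon,\eta\in(0,1)$. Set $\theta=\varepsilon/14$, $\delta'=(1-\theta)\delta$, and
$$\mathcal B=\{j\theta:1\le j\le\lceil1/(\theta\delta')\rceil\},\qquad L=\log\frac{9|\mathcal B|T|\mathcal X||\mathcal A|(m+1)(2m+3)}{\eta}.$$

1. For each $(t,x,a)$, let $N'$ count the visits in the first $n$ trajectories. Put $N=\lfloor N'/4\rfloor$ if $N'>16L$, and $N=0$ otherwise. Let $\widehat P_t(\cdot\mid x,a)$ be the empirical law of the first $N$ such transitions in the other $n$ trajectories. If there are fewer than $N$, reset $N=0$. Put $q_t(x,a)=L/(\theta N)$.
2. For each $\beta\in\mathcal B$, compute vectors $v_t$ backward in time. The backup for action $a$ at $(x,s,\phi)$ is, coordinatewise,
$$\min\Big\{1,\ q_t(x,a)+\int v_{t+1}\big(x',\min(1,s+y),\phi\big)\,\widehat P_t(dy,dx'\mid x,a)\Big\}.$$
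It equals $(1,1)$ if $N=0$. Let $v_t(x,s,\phi)$ be the option minimizing $v^{(1)}+\beta v^{(2)}$, with a fixed rule for ties. The options are:
   - in check$(u)$, the backup for the baseline action;
   - in pursue$(u)$, the backups for all actions;
   - in wait, the backup for the baseline action, or a commitment to some $u\in\mathcal G$, with vector $\frac12\{v_t(x,s,\text{pursue}(u))+v_t(x,s,\text{check}(u))\}$.

   These choices define a commit policy $\widehat\pi_\beta$. Record $(g_\beta,h_\beta)=2v_0(X_0,0,\text{wait})$.
3. Add $\pi^0$ as a candidate with $(g,h)=(1,0)$. Return the mixture $\widehat\pi$ that minimizes the average of $g$, subject to the average of $h$ being at most $\delta'$.

The number of operations is polynomial in $n,T,|\mathcal X|,|\mathcal A|,m,1/\delta$ and $1/\varepsilon$.

**Theorem 2 (Safety and Regret).** *Under Assumption 2, both of the following hold with probability at least $1-\eta$.*

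*(a) $\overline{\mathrm{LH}}(\widehat\pi)\le\delta$.*

*(b) $J(\widehat\pi)\ge J(\pi^*)-\varepsilon$ for every mixture $\pi^*$ of commit policies with $c(\pi^*)\le\delta$ and*
$$n\ge 128\cdot14^2\,\frac{\Gamma(\pi^*)L}{\delta\varepsilon^2}.$$

By Corollary 1, the comparator $\pi^*$ can be chosen with $J(\pi^*)=J^*(\delta)$. Only this policy and the baseline need to be covered by the data. Apart from the logarithm, the horizon enters only through $\Gamma(\pi^*)$. The dependence on $(\Gamma,\delta,\varepsilon)$ cannot be improved beyond that logarithm.

**Theorem 3 (Lower Bound).** *Let $\kappa=0$, $0<\delta\le1/8$, $0<\varepsilon\le1/32$ and $\Gamma\ge4$. There are two instances of Assumption 2, each with an optimal mixture satisfying $\Gamma(\pi^*)=\Gamma$, with the following property. Any method that achieves $\overline{\mathrm{LH}}(\widehat\pi)\le\delta$ and $J(\widehat\pi)\ge J^*(\delta)-\varepsilon$ with probability at least $0.9$ on both instances needs at least $\Gamma/(6400\,\delta\varepsilon^2)$ trajectories.*

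### 3.3 Further Discussion on the Harm Criterion

**Other Measures of Harm.** Li, Wu and Shi (2026) also consider the harm value, which weights each loss by its size. More generally, let $\ell:\mathbb R\to[0,\infty)$ be nondecreasing and zero on $(-\infty,0]$. Define
$$\mathcal U_\ell(\pi)=J(\pi)-\sup_M\mathbb E_M[\ell(G^0-G^\pi)].$$

**Theorem 4 (Characterization of the Harm Rate).** *A deterministic policy maximizes $\mathcal U_\ell$ in every finite MDP and for every baseline if and only if $\ell$ takes at most one positive value.*

The functions with one positive value are the multiples of a harm rate with a tolerance. For all other nonzero $\ell$, including the harm value, randomization strictly helps in some two-stage problem.

**The Cost of Dropping the Copula.** Let $M^\perp$ be the population in which every potential transition is drawn independently, given the state at its parent node.

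**Proposition 1.** *Every policy satisfies $\overline{\mathrm{LH}}(\pi)^2\le2\,\mathrm{LH}(\pi;M^\perp)$. Hence, if harm at most $\delta$ is required only over a class of populations that contains $M^\perp$, the optimal return lies between $J^*(\delta)$ and $J^*(\sqrt{2\delta})$.*

## 4. Discussion

The fraction of individuals harmed over a whole trajectory is not identified, but the best policy that controls it is. That policy needs only a stopping time and a return target, and it can be learned with a finite-sample safety guarantee.

Three limits remain. First, our populations allow two action histories that reach the same state to evolve differently afterwards. Structural models with shared, time-independent shocks exclude this. Our safety guarantees remain valid in those models, but our policy need not be optimal for them. Second, the learning results are tabular and assume no unmeasured confounding. Third, Theorem 4 shows that the harm value calls for randomization, and we have not determined its optimal policy.

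# Supplementary Material

We use two standard facts.

- A Borel function on $\mathcal X\times[0,B]$ that is upper semicontinuous in its second argument has a Borel maximizer in that argument (Brown and Purves, 1973).
- If a joint law on standard Borel spaces depends measurably on a parameter, its conditional laws can be chosen jointly measurable in the parameter and the conditioning variable (Kallenberg, 2017, Chapter 1).

## S1. Proof of Theorem 1

Fix $\beta>0$ and define
$$S_t(x,u)=\frac{W_t(x,u)-V_t(x)}{\beta},\qquad \Delta_t(x,a)=V_t(x)-\mathbb E_{t,x,a}[Y+V_{t+1}(X')]\ge0.$$
We begin with three lemmas.

**Lemma S1.** *The limits in Algorithm 1 exist, are Borel, and satisfy their recursions, with $0\le V_t,D_t\le B_t$. Moreover:*

*(a) There is a probability kernel $\zeta_t(x)$ on $[0,B_t]$ such that $Z\sim\zeta_t(x)$ has $\Pr(Z\ge u)=S_t(x,u)$ for all $u$.*

*(b) The maximum in (3) has a Borel maximizer, and $C_t=V_t-\beta(1-p_t)$, where*
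$$p_t(x)=\sup_{u\in\mathbb R}\{S_t(x,u)-R_t(x,u)\}\in[0,1].$$

*(c) Taking maximizing actions in (2) from $(t,x,u)$ gives $\mathbb E[G_t+\beta\,\mathbb I(G_t\ge u)]\ge W_t(x,u)$.*

**Proof.** Since $Y_N+B_{N+1}\le B_N$, the iterates for $V$ and $W$ decrease with the starting time $N$. They are nonnegative, so they converge. The limits satisfy the recursions by dominated convergence and finiteness of $\mathcal A$.

By backward induction, each iterate for $W_t$ is nonincreasing and upper semicontinuous in $u$. It equals the iterate for $V_t$ plus $\beta$ when $u\le0$, and equals the iterate for $V_t$ when $u>B_t$. All these properties pass to decreasing limits. Thus $S_t(x,\cdot)$ is nonincreasing and left-continuous, equals $1$ for $u\le0$, and equals $0$ for $u>B_t$. This proves (a).

The function $S_t-R_t$ is upper semicontinuous in $u$. Its value at $u=0$ is $1-R_t(x,0)\ge0$, which is at least its value at any $u\notin[0,B_t]$. This proves (b). In particular, $C_t\le V_t\le B_t$. The iterates for $D$ therefore also decrease to a solution of (4) in $[0,B_t]$.

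For (c), put $H_N=\sum_{t\le s<N}Y_s+B_N$. Iterating (2) and using $W_N(x,u)\le B_N+\beta\,\mathbb I(u\le B_N)$ gives
$$W_t(x,u)\le\mathbb E[H_N+\beta\,\mathbb I(H_N\ge u)].$$
Since $H_N\downarrow G_t$, we also have $\mathbb I(H_N\ge u)\downarrow\mathbb I(G_t\ge u)$. Let $N\to\infty$. ∎

The next lemma is the classical coupling behind Makarov's bound. For distribution functions $F_1,F_2$ and $d\in[0,1]$, the *$d$-shift coupling* is
$$Z_1=F_1^{-1}(\omega),\qquad Z_2=F_2^{-1}\big((\omega+d)\bmod1\big),$$
where $\omega$ is uniform on $(0,1)$ and $F^{-1}(w)=\inf\{u:F(u)\ge w\}$.

**Lemma S2.** *Under the $d$-shift coupling:*

*(a) If $\Pr(Z_1\ge u)\le\Pr(Z_2\ge u)+d$ for all $u$, then $\Pr(Z_1>Z_2)\le d$.*

*(b) Let $p=\sup_u\{\Pr(Z_1\ge u)-\Pr(Z_2>u)\}$. If $d>p$, then $\Pr(Z_1\ge Z_2)\le d$. The same holds for $d=p$ when $Z_1$ has finite support.*

**Proof.** It suffices to consider $\omega<1-d$.

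In (a), taking limits from the right gives $F_1\ge F_2-d$. Hence $F_1(Z_2)\ge\omega$, so $Z_1\le Z_2$.

In (b), we have $F_2(Z_1)\le p+F_1(Z_1-)\le p+\omega<d+\omega$, so $Z_2>Z_1$. With finite support, $F_1(Z_1-)<\omega$, and the strict inequality persists for $d=p$. ∎

The third lemma passes the ceiling from a node to one of its children.

**Lemma S3.** *There is a probability kernel $\Lambda_t(\cdot\mid x,a,z)$ with the following properties. If $Z\sim\zeta_t(x)$ and $(Y,X',Z')\sim\Lambda_t(\cdot\mid x,a,Z)$, then:*

*(i) $(Y,X')\sim P_t(\cdot\mid x,a)$;*

*(ii) the conditional law of $Z'$ given $(Y,X')$ is $\zeta_{t+1}(X')$;*

*(iii) $\Pr(Y+Z'>Z)\le\Delta_t(x,a)/\beta$.*

**Proof.** Properties (i) and (ii) specify a law for the triple $(Y,X',Z')$. Under this law, put $\widetilde Z=Y+Z'$. For every $u$,
$$\begin{aligned}
\beta\Pr(\widetilde Z\ge u)&=\mathbb E_{t,x,a}[Y+W_{t+1}(X',u-Y)]-\mathbb E_{t,x,a}[Y+V_{t+1}(X')]\\
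&\le W_t(x,u)-V_t(x)+\Delta_t(x,a)\\
&=\beta S_t(x,u)+\Delta_t(x,a).
\end{aligned}$$
Draw $(\widetilde Z,Z)$ from the shift coupling with $d=\min\{1,\Delta_t(x,a)/\beta\}$. Then draw the triple from its conditional law given $\widetilde Z$. Properties (i) and (ii) are preserved, and Lemma S2(a) gives (iii). This joint law is measurable in $(x,a)$. Let $\Lambda_t$ be the conditional law of the triple given $Z$. ∎

**Proof of Theorem 1(a).** Before $\tau$, the second entry in (4) attains the maximum. Iterating (4) up to $\min(\tau,N)$ and using $0\le D_N\le B_N\to0$ gives
$$D(\beta)=\mathbb E\Big[\sum_{s<\tau}Y_s+\mathbb I(\tau<\infty)\,C_\tau(X_\tau)\Big].$$
On $\{\tau=t\}$, write $u=u_t(X_t)$. By Lemma S1(c),
$$C_t(X_t)\le\mathbb E[G_t-\beta\,\mathbb I(G_t<u)\mid\text{history at }t]-\beta R_t(X_t,u).$$
Substitution yields $D(\beta)\le J(\pi_\beta)-\beta c(\pi_\beta)$. ∎

**Proof of Theorem 1(b).**

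*Step 1: Construction.* Generate a complete baseline trajectory $(X^0_t,Y^0_t)_{t\ge0}$, and let $G^0_t=\sum_{s\ge t}Y^0_s$. This is the baseline branch of the tree.

For each $(t,x)$, consider the shift coupling of $\zeta_t(x)$ with the law of $G^0_t-\kappa$ given $X^0_t=x$, using $d=\min\{1,p_t(x)+\varepsilon/\beta\}$. Attach a ceiling $Z^0_t$ to the baseline node at time $t$. Draw it, with fresh randomness, from this coupling's conditional law given $(X^0_t,G^0_t)$. By the Markov property and Lemma S2(b), conditionally on the baseline history up to $X^0_t$,
$$Z^0_t\sim\zeta_t(X^0_t),\qquad \Pr(Z^0_t<G^0_t-\kappa)\ge1-p_t(X^0_t)-\varepsilon/\beta.\tag{S1}$$

Fill in the rest of the tree recursively. Suppose a node at time $s$ has state $x$ and ceiling $z$. For each action $a$ whose child is not on the baseline branch, draw the child's outcome, state and ceiling from $\Lambda_s(\cdot\mid x,a,z)$, with fresh randomness. Let $M$ be the resulting law of all states and outcomes. The construction does not refer to any policy other than $\pi^0$.

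*Step 2: $M$ is a population.* Run any policy $\pi$ on this tree. Let $\mathcal F_s$ be generated by its seed and its observed history up to $X_s$. Then $A_s$ is $\mathcal F_s$-measurable. The ceilings are not observed. Let $\sigma$ be the first time that $A_s\ne\pi^0_s(X_s)$, and let $Z_s$ be the ceiling at the node occupied at time $s$.

On $\{\sigma>s\}$, the next transition lies on the baseline branch and has conditional law $P_s(\cdot\mid X_s,A_s)$. We claim that on $\{\sigma\le s\}$,
$$Z_s\mid\mathcal F_s\ \sim\ \zeta_s(X_s).\tag{S2}$$
On $\{\sigma=s\}$, this follows from (S1) and independence of the seed. Suppose (S2) holds at $s$. Given $\mathcal F_s$ and $Z_s$, the next triple has law $\Lambda_s(\cdot\mid X_s,A_s,Z_s)$, so Lemma S3 applies conditionally on $\mathcal F_s$. Part (i) shows that the next transition has law $P_s(\cdot\mid X_s,A_s)$. Part (ii) gives (S2) at $s+1$ on $\{\sigma\le s\}$.

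The claim follows by induction. Applying the argument to fixed action sequences shows that $M$ is a population.

*Step 3: The cost of exceeding the ceiling.* Work on $\{\sigma=t\}$, where $Z_t=Z^0_t$. If $Y_s+Z_{s+1}\le Z_s$ for all $s\ge t$, then $G_t\le Z_t$, because ceilings are nonnegative. A union bound and Lemma S3(iii) give
$$\beta\Pr(G_t>Z_t\mid\mathcal F_t)\le\mathbb E\Big[\sum_{s\ge t}\Delta_s(X_s,A_s)\Bigm|\mathcal F_t\Big]=V_t(X_t)-\mathbb E[G_t\mid\mathcal F_t].\tag{S3}$$
The equality is the performance difference identity (Kakade and Langford, 2002). It follows by telescoping the definition of $\Delta_s$, since $V_N\to0$ uniformly.

*Step 4: Conclusion.* On $\{\sigma=t\}$, the two trajectories have the same outcomes before $t$. The individual is therefore harmed whenever $G_t\le Z_t<G^0_t-\kappa$. By (S1) and (S3),
$$\beta\Pr(\text{harm}\mid\mathcal F_t)\ge\beta\{1-p_t(X_t)\}-\varepsilon-V_t(X_t)+\mathbb E[G_t\mid\mathcal F_t].$$
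By Lemma S1(b), this says that
$$\mathbb E[G_t-\beta\,\mathbb I(\text{harm})\mid\mathcal F_t]\le C_t(X_t)+\varepsilon\le D_t(X_t)+\varepsilon.$$
There is no harm on $\{\sigma=\infty\}$. Hence
$$J(\pi)-\beta\,\mathrm{LH}(\pi;M)\le\mathbb E\Big[\sum_{s<\sigma}Y^0_s+\mathbb I(\sigma<\infty)\,D_\sigma(X^0_\sigma)\Big]+\varepsilon.$$
By (4), $\sum_{s<t}Y^0_s+D_t(X^0_t)$ is a bounded supermartingale for the filtration of the seed and the baseline history. The time $\sigma$ is a stopping time for this filtration. Optional stopping bounds the right side by $D(\beta)+\varepsilon$.

In a finite MDP, $W_t(x,\cdot)$ has finitely many steps, so $\zeta_t(x)$ has finite support. Lemma S2(b) then permits $\varepsilon=0$.

Finally, (1), (a) and (b) give
$$D(\beta)\le J(\pi_\beta)-\beta c(\pi_\beta)\le J(\pi_\beta)-\beta\,\overline{\mathrm{LH}}(\pi_\beta)\le\sup_\pi\inf_M\{J-\beta\,\mathrm{LH}\}\le\inf_M\sup_\pi\{J-\beta\,\mathrm{LH}\}\le D(\beta).$$
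Equality holds throughout. ∎

## S2. Proof of Corollary 1

For $\delta\ge0$, let $f(\delta)$ be the supremum of $J$ over mixtures with certificate at most $\delta$. The baseline, with $\tau=\infty$, has certificate zero. So $f$ is finite, nondecreasing and concave on $[0,\infty)$. By (1), Theorem 1(b) and the bound $J\le D(0)$,
$$f(\delta)\le J^*(\delta)\le\inf_M\sup\{J(\pi):\mathrm{LH}(\pi;M)\le\delta\}\le\inf_{\beta\ge0}\{D(\beta)+\beta\delta\}.$$

For $\delta>0$, choose a supergradient $\beta\ge0$ of $f$ at $\delta$. Every commit policy satisfies
$$J(\pi)\le f(c(\pi))\le f(\delta)+\beta\{c(\pi)-\delta\}.$$
Apply this to $\pi_\beta$ if $\beta>0$, and to a deterministic return-maximizing policy with $\tau=0$ if $\beta=0$. In both cases, $D(\beta)+\beta\delta\le f(\delta)$. All the quantities above are therefore equal.

Optimizing the weights of a finite mixture is a linear program with two constraints besides nonnegativity. It has a solution with at most two positive weights.

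In a finite MDP, a commitment at or after the horizon can be dropped without changing $J$ or increasing $c$. The remaining commit policies give finitely many pairs $(J,c)$, so the supremum is attained. ∎

## S3. Proofs for Offline Learning

### S3.1 Proof of Theorem 2

Fix $\beta\in\mathcal B$, and let $w_t=(v^{(1)}_t+\beta v^{(2)}_t)/(1+\beta)$. For a node and an action at time $t$, we regard $v^{(1)}_{t+1}$, $v^{(2)}_{t+1}$ and $w_{t+1}$ as $[0,1]$-valued functions $f$ of the transition $(y,x')$. We write $Pf$ and $\widehat Pf$ for their true and empirical means, and $q$ for $q_t(x,a)$.

**Lemma S4.** *With probability at least $1-\eta$, for all times, nodes, actions, $\beta\in\mathcal B$ and these three functions,*
$$\min(1,q)\le\frac{32L}{\theta n\mu_t(x,a)},\qquad\text{and}\qquad|\widehat Pf-Pf|\le\theta\operatorname{Var}_P(f)+q\ \text{ whenever }N>0.\tag{S4}$$

**Proof.** Fix $(t,x,a)$ and write $\mu=\mu_t(x,a)$. Let $N''$ count the visits in the second half of the data. By Chernoff's bounds, outside an event of probability $3e^{-L}$,
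$$N'\le2\max(n\mu,8L),\qquad\text{and}\qquad N',N''\ge n\mu/2\ \text{ if }n\mu\ge8L.$$
If $N'>16L$, then $n\mu>8L$ and $\lfloor N'/4\rfloor\le n\mu/2\le N''$. So no reset occurs. If $n\mu>32L$, then $N'>16L$ and $N\ge N'/8\ge n\mu/16$. This gives the first inequality, which is trivial when $n\mu\le32L$.

Generate the second half of the data from independent lists of i.i.d. transitions, one list for each $(t,x,a)$, using the next unused entry at each visit. This produces the correct law. Consider the run of the algorithm that uses the first $N$ entries of each list and never resets. It agrees with the actual run when all the count bounds hold.

In that run, condition on the first half and on the lists at times after $t$. Then $N$ and $f$ are fixed, and the list at $(t,x,a)$ is still i.i.d. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$|\widehat Pf-Pf|\le\sqrt{\frac{2L\operatorname{Var}_P(f)}N}+\frac{2L}{3N}\le\theta\operatorname{Var}_P(f)+\frac L{\theta N}.$$
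There are $(m+1)(2m+3)$ pairs $(s,\phi)$. A union bound and the definition of $L$ finish the proof. ∎

**Proof of Theorem 2.** Fix data for which (S4) holds.

Consider a commit policy $\pi$ with targets in $\mathcal G$ and with $\tau<T$ or $\tau=\infty$. Associate with it the following process under the true kernels. Start in mode wait. At commitment, toss a fair coin. On heads, enter pursue$(U)$ and follow $\pi$. On tails, enter check$(U)$ and follow $\pi^0$.

The expected terminal vector of this process is
$$\tfrac12\big(1-J(\pi),\ c(\pi)\big).$$
Its state-action path is an equal mixture of the paths under $\pi$ and $\pi^0$. Hence (S4) gives
$$\mathbb E\sum_{t<T}\min\{1,q_t(X_t,A_t)\}\le\frac{16L\,\Gamma(\pi)}{\theta n}.\tag{S5}$$

*Step 1: Safety.* Let $\psi_-(z)=z-\theta z^2$. On $[0,1]$, it is increasing, concave and $1$-Lipschitz. Follow the process for $\widehat\pi_\beta$, and let $v$ be either coordinate of the current vector.

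At a transition, either $v=1$, or $v=\widehat Pf+q\ge Pf-\theta\operatorname{Var}_P(f)$. In both cases,
$$\psi_-(v)\ge\psi_-(Pf)-\theta\operatorname{Var}_P(f)=P\psi_-(f).$$
At the coin toss, the corresponding inequality follows from concavity. Thus $\psi_-(v)$ is a supermartingale. Since $(1-\theta)z\le\psi_-(z)\le z$ on $[0,1]$,
$$g_\beta\ge(1-\theta)\{1-J(\widehat\pi_\beta)\},\qquad h_\beta\ge(1-\theta)\,c(\widehat\pi_\beta).\tag{S6}$$
These inequalities also hold for the added baseline candidate. Averaging gives $c(\widehat\pi)\le\delta'/(1-\theta)=\delta$. By (1), this proves (a).

*Step 2: Comparison with a commit policy.* Let $\pi$ be any commit policy. Drop its commitments at times $t\ge T$. Round targets $U\le1$ up to $\mathcal G$, and replace targets $U>1$ by $0$. These changes do not increase $c(\pi)$ and do not alter any action before $T$.

Let $\psi_+(z)=z+2\theta z^2$. On $[0,1]$, it is increasing, convex and $2$-Lipschitz. Follow the process for $\pi$. The algorithm minimizes $w_t$ over all options at each node. So at a transition, with $f=w_{t+1}$,
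$$w_t\le\min\{1,\ Pf+\theta\operatorname{Var}_P(f)+2q\}.$$
It follows that
$$\psi_+(w_t)\le\psi_+(Pf)+2\theta\operatorname{Var}_P(f)+4\min(1,q)=P\psi_+(f)+4\min(1,q).$$
At the coin toss, monotonicity and convexity give the corresponding inequality with no error term.

Sum these inequalities, use (S5) and $z\le\psi_+(z)\le(1+2\theta)z$, and multiply by $2(1+\beta)$. We obtain
$$g_\beta+\beta h_\beta\le(1+2\theta)\{1-J(\pi)+\beta c(\pi)\}+(1+\beta)\frac{128L\,\Gamma(\pi)}{\theta n}.$$
The right side is linear under mixing. For $\pi^*$ as in (b), and every $\beta\in\mathcal B$,
$$g_\beta+\beta h_\beta\le(1+2\theta)\{1-J(\pi^*)+\beta\delta\}+(1+\beta)\theta\delta.\tag{S7}$$

*Step 3: The final mixture.* Let $\lambda\in[0,1]$ be the value of the linear program in step 3 of Algorithm 2. By duality, there is $\beta^*\ge0$ with
$$\lambda=\min_j\{g_j+\beta^*(h_j-\delta')\},$$
where $j$ ranges over the candidates. The baseline candidate gives $0\le1-\beta^*\delta'$. We can therefore choose $\beta\in\mathcal B$ with $\beta^*\le\beta\le\beta^*+\theta$, and this choice has $\beta\delta\le2$. By (S7),
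$$\lambda\le g_\beta+\beta h_\beta-(\beta-\theta)\delta'\le1-J(\pi^*)+4\theta+4\theta\beta\delta\le1-J(\pi^*)+12\theta.$$
By (S6), $1-J(\widehat\pi)\le\lambda/(1-\theta)\le\lambda+2\theta$. Since $14\theta=\varepsilon$, this proves (b). ∎

### S3.2 Proof of Theorem 3

Take one stage, one state and three actions.

- The baseline action $0$ pays $1/2$.
- Action $1$ pays $0$ with probability $p$, and $1$ otherwise.
- Action $2$ pays $0$.

The behavior policy takes each of actions $0$ and $1$ with probability $2/\Gamma$. The two instances have $p=p_0=2\delta$ and $p=p_1=2\delta(1+32\varepsilon)\le1/2$.

In each instance, an optimal mixture takes action $1$, with target $1/2$, with probability $\delta/p$. Otherwise it follows the baseline. Its coverage coefficient is $\Gamma$.

Let $\alpha$ be the probability that the learned policy assigns to action $1$. Since $1/2-p_0\ge1/4$, $\varepsilon$-optimality under $p_0$ forces $\alpha\ge1/2-4\varepsilon$. Safety under $p_1$ forces $\alpha\le\delta/p_1\le1/2-8\varepsilon$.

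The two data laws must therefore be at total variation distance at least $0.8$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1.28$. One trajectory contributes at most
$$\frac2\Gamma\cdot\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{8192\,\delta\varepsilon^2}{\Gamma}.$$
Dividing gives the claim. ∎

## S4. Proofs for Section 3.3

### S4.1 Proof of Theorem 4

*Sufficiency.* If $\ell\equiv0$, ordinary dynamic programming applies. If $\ell$ has one positive value $\beta$, then either $\ell(d)=\beta\,\mathbb I(d>\kappa)$ with $\kappa\ge0$, or $\ell(d)=\beta\,\mathbb I(d\ge\kappa)$ with $\kappa>0$. In a finite MDP, differences of returns take finitely many values. The second form then agrees with the first for a slightly smaller $\kappa$. Theorem 1 applies.

*Necessity.* Suppose $0<\ell_1=\ell(d_1)<\ell_2=\ell(d_2)$, so that $0<d_1<d_2$. Put $k=(\ell_2-\ell_1)/2$ and choose $K>\max(d_2,d_1+\ell_1)$. We build a two-stage MDP whose only outcome occurs at the second stage. Adding $K$ to that outcome makes it nonnegative and changes no comparison.

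The baseline's first action leads to an outcome of $0$ or $-K$ with equal probability, whatever the second action. The other first action leads to state $1$ or state $2$ with equal probability.

- In state $2$, the outcome is $-d_1$.
- In state $1$, a safe action pays $0$. A risky action pays $-d_2$ or $d_2+2k$ with equal probability, and so has mean $k$.

Let $\pi_\alpha$ leave the baseline at the first stage and take the risky action in state $1$ with probability $\alpha$. Then $J(\pi_\alpha)=(\alpha k-d_1)/2$. Put $u_*=-(d_1+\ell_1)/2$. Every deterministic policy has $\mathcal U_\ell\le u_*$:

- A policy taking the baseline's first action has $\mathcal U_\ell\le-K/2<u_*$.
- For $\alpha=0$, couple the branches so that $G^0=0$ exactly when state $2$ occurs. The expected loss is $\ell_1/2$, so $\mathcal U_\ell\le u_*$.
- For $\alpha=1$, let $G^0=0$ when state $1$ occurs and the risky action pays $-d_2$, and also on half of the event that state $2$ occurs. The expected loss is $(\ell_1+\ell_2)/4$, so $\mathcal U_\ell\le(k-d_1)/2-(\ell_1+\ell_2)/4=u_*$.

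Now take $\alpha=\ell_1/\ell_2$. In any population, let $\xi=\Pr(G^0=0\mid\text{state }1)$, where the state is the one reached after leaving the baseline. Then $\Pr(G^0=0\mid\text{state }2)=1-\xi$. There is no loss when $G^0=-K$, and the policy's seed is independent of the potential outcomes. The expected loss is therefore at most
$$\tfrac12\{\alpha\ell_2\xi+\ell_1(1-\xi)\}=\ell_1/2.$$
Hence $\mathcal U_\ell(\pi_\alpha)\ge u_*+\alpha k/2>u_*$. ∎

### S4.2 Proof of Proposition 1

Fix a population $M$, and let $\sigma$ be the first time at which $\pi$ departs from $\pi^0$. On $\{\sigma<\infty\}$, condition on the seed and the common history up to $X_\sigma$. The law of this information is the same in every population, and so are the conditional marginal laws of $G^\pi$ and $G^0$. Under $M^\perp$, the two returns are conditionally independent.

Let $h$ and $h^\perp$ be the conditional harm probabilities under $M$ and $M^\perp$. Set both to zero when $\sigma=\infty$.

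Draw two independent pairs from the conditional law of $(G^\pi,G^0)$ under $M$. If both are harmed, the smaller of the two policy returns lies more than $\kappa$ below the baseline return of the other pair. Each of the two crossed comparisons has probability $h^\perp$, so $h^2\le2h^\perp$. By Jensen's inequality,
$$\mathrm{LH}(\pi;M)^2\le\mathbb E[h^2]\le2\,\mathrm{LH}(\pi;M^\perp).$$
Taking the supremum over $M$ proves the first claim.

For the second claim, every policy feasible for $J^*(\delta)$ is feasible for the smaller class. Conversely, every policy feasible for the smaller class has $\mathrm{LH}(\pi;M^\perp)\le\delta$, and hence $\overline{\mathrm{LH}}(\pi)\le\sqrt{2\delta}$. ∎
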